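# Dynamic Programming without an Objective: A Contraction Theorem for Monotone Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive dual method reduces dynamic optimization to a contraction on a known state space. We obtain such a reduction for equilibria that need not solve any planning problem. The economies have finitely many shocks, compact convex constraints, concave payoffs and a monotone interaction. Smoothness and strict concavity are not assumed. Under a Slater-type bound on the constraints, the *sum* of the state and the co-state is a sufficient state variable and ranges over all of $\mathbb R^N$. Time iteration is a contraction whose modulus depends on neither the payoffs nor the interaction. From relatively interior initial conditions, the resulting policies generate exactly the equilibria. Multilinear interpolation adds an error of first order in the mesh, with a constant that depends only on $N$ and the discount factor. Neither the state nor the co-state alone is sufficient in general, and monotonicity is necessary for their sum to be sufficient under every technology.

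JEL codes: C61, C62, C63, C73, D86.

Keywords: Recursive Equilibrium, Duality, Monotone Operators, Time Iteration.

## 1 Introduction

A recursive method is most useful when its state space is known in advance, its operator is a contraction and its policies solve the original problem. Messner, Pavoni, and Sleet (2013), henceforth MPS, obtain the first two properties for a wide class of optimization problems by using co-states as state variables. They obtain the third under saddle point and uniqueness conditions.

In applications, however, contracts and policies are often one part of a market. Firms that may default compete for customers, agents congest one another, and taxes separate private from social returns. There is then usually no planner, no value function and no Bellman equation. A recursive equilibrium on the natural state space may not exist (Santos, 2002). The standard response is to iterate backwards on the equilibrium conditions, a procedure called time iteration. With several state variables and occasionally binding constraints, this is typically done without a guarantee of convergence.

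This paper establishes all three properties for a class of such economies. The interaction among decision makers is required to be *monotone*: the marginal costs that they impose on one another move with their actions, in the sense of the law of supply. A planning representation would require the interaction to be a gradient as well. We drop that requirement, and we keep the bound on constraints that drives the contraction theorem of MPS. There are three main results.

First, time iteration is a contraction (Theorem 1). It acts on sets of state and co-state pairs $(x,y)$. The distance between two sets measures how far their union is from being monotone. We show that this is a complete metric. It remains finite when the two sets disagree about which states are feasible, so the endogenous state space need not be known.

Second, $m=x+y$ is a sufficient state variable (Theorem 2). It has the dimension of $x$, and every value of it is feasible. Every selection from the associated policy correspondence satisfies the transversality condition. Given a relatively interior initial condition, the plans generated in this way are exactly the equilibria.

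Third, the textbook algorithm works in this state variable (Theorem 3). Time iteration with multilinear interpolation on a grid of mesh $\eta$ has an error of at most
$$\frac{\eta}{4}\sqrt{\frac{N}{1-\delta}},$$
apart from terms that vanish with the solver tolerance and as the number of iterations and the extent of the grid grow. No curvature or Lipschitz constant enters.

The scope should be kept in mind. Decision makers share beliefs and a discount factor, constraints are convex, and the interaction enters payoffs rather than constraints. In games, players commit to shock-contingent plans. Economies with strong complementarities or income effects need not be monotone.

Sections 2 and 3 give the model and examples. Sections 4 and 5 introduce co-states and the recursive formulation. Section 6 proves the contraction theorem, Section 7 connects it to equilibrium, and Section 8 treats computation.

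**Literature** The closest work is MPS, published as Pavoni, Sleet, and Messner (2018). Our Assumption 3 is the counterpart of their key bound. Their proof uses the concavity of an operator on value functions, which is unavailable here. Their theorem also covers the duals of non-concave problems, which we do not treat. Marcet and Marimon (2019), Bloise and Siconolfi (2022) and Shen, Kübler, and Zhou (2026) likewise study optimization. Messner and Pavoni (2016) show that co-states can fail to determine optimal policies. Cole and Kubler (2012) and Marimon and Werner (2021) repair this by carrying further information alongside the co-state.

For equilibria, Deaton and Laroque (1992), Coleman (1991) and Datta, Mirman, and Reffett (2002) obtain convergent iterations in models with one endogenous state. Duffie, Geanakoplos, Mas-Colell, and McLennan (1994), Feng, Miao, Peralta-Alva, and Santos (2014) and Cao (2020) handle economies that need not be monotone. They use enlarged, implicitly defined state spaces and do not obtain a contraction.

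Several of our tools are borrowed. The monotonicity condition is that of Rosen (1965) and Lasry and Lions (2007). The inequality in Lemma 1 is familiar from turnpike theory (Rockafellar, 1976; Carlson and Haurie, 1996) and from forward-backward equations (Peng and Wu, 1999). The same product of differences underlies uniqueness proofs for master equations (Bertucci, 2021). Parametrizing a monotone set by $x+y$ is due to Minty (1962). Without its weight, our distance is built from the function of Fitzpatrick (1988), and its triangle inequality is then essentially a known estimate for enlargements of monotone operators. That estimate, and the averaging identity (3) below, are treated in Burachik and Iusem (2008). The contribution here is the weighted metric and the resulting theory of contraction, policies and discretization with an unknown state space.

## 2 The Equilibrium Problem

**Shocks and Plans** Shocks follow a Markov chain on a finite set $\mathcal S$ with transition $Q$. The successors of $s$ are the shocks $s'$ with $Q(s,s')>0$, and $E_s$ is the expectation over them. Only histories of positive probability are considered. The discount factor is $\delta\in(0,1)$ and $|\cdot|$ is the Euclidean norm.

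A *current choice* at $s$ is a triple $p=(x,a,x')$ in a set $Z(s)$. Here $x\in\mathbb R^N$ is a state, $a\in\mathbb R^{n_a}$ is an action, and $x'$ lists a state $x'(s')$ for each successor. The state may contain backward-looking variables such as capital and forward-looking ones such as utility promises. The set $Z(s)$ collects all laws of motion and all resource and incentive constraints.

A *plan* $\pi$ from $s_0$ assigns a state and an action to each history $s^t$, so that
$$p_t(s^t)=\big(x_t(s^t),a_t(s^t),x_{t+1}(s^t,\cdot)\big)\in Z(s_t).$$
The *endogenous state space* $X(s)$ is the set of initial states of plans from $s$. It is generally unknown.

**Payoffs** A current choice yields $u(s,p)-f\cdot a$. The *wedge* $f$ is taken as given by decision makers, and in equilibrium it equals $F(s,a)$. States may be copied into $a$, so the wedge can depend on them.

**Assumption 1.** *Each $Z(s)$ is non-empty, compact and convex. Each $u(s,\cdot)$ is continuous and concave on $Z(s)$.*

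**Assumption 2** (Monotonicity)**.** *On the actions occurring in $Z(s)$, the map $F(s,\cdot)$ is continuous and satisfies $(a-\tilde a)\cdot(F(s,a)-F(s,\tilde a))\ge0$.*

**Equilibrium** The payoff of a plan $\tilde\pi$ at the wedges generated by $\pi$ is
$$U(\tilde\pi;\pi)=E\sum_{t=0}^\infty\delta^t\big[u(s_t,\tilde p_t)-F(s_t,a_t)\cdot\tilde a_t\big].$$
An initial condition is a shock $s_0$ and a closed convex set $X_0\subset\mathbb R^N$. Typically $X_0$ fixes the backward-looking states and leaves the forward-looking ones free.

**Definition 1.** An *equilibrium* is a plan $\pi$ from $s_0$ with $x_0\in X_0$ that maximizes $U(\cdot\,;\pi)$ among such plans.

## 3 Examples and Variations

**Example 1** (*Concave recursive optimization*)**.** Set $F=0$. Let $x=(k,v)$ collect the backward and forward-looking states of MPS. Let $Z(s)$ consist of their constraints and their laws of motion, the latter relaxed to inequalities. Assumption 1 holds when these are given by continuous concave functions on compact convex sets and can be satisfied. Concave Epstein-Zin aggregators are allowed. A continuous concave objective over $v_0$ is included by giving the initial shock its own label and placing the objective in $u$. Equilibria are then optimal plans. □

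**Example 2** (*Oligopoly with default and capital accumulation*)**.** There are $n$ firms, each run by a borrower and financed by a risk-neutral lender. A firm has capital $k\in[0,\bar k]$ and a promise $v\in[0,\bar v]$ to its borrower. It chooses output $q$, consumption $c\in[0,\bar c]$ and irreversible investment $\iota\in[0,\bar\iota]$ subject to
$$0\le q\le\gamma(k,s),\qquad k'=(1-\theta)k+\iota,\qquad w(s)k\le v\le b(c)+\delta E_sv'.$$
The functions $\gamma(\cdot,s)\ge0$ and $b$ are continuous and concave, and $b$ is strictly increasing with $b(0)=0$. The bounds are positive, $\bar v=b(\bar c)/(1-\delta)$ and $\theta\in(0,1]$. The value of default is $w(s)k\ge0$.

Lender $i$ receives $\phi(s,\bar q)q^i-c^i-\iota^i$, where $\bar q=\sum_jq^j$. Inverse demand $\phi$ is twice continuously differentiable in $\bar q$, with $\bar q|\phi''|\le-2\phi'$. Set $u=-\sum_i(c^i+\iota^i)$. Let the wedge on $q^i$ be $-\phi-q^i\phi'$, and let the other wedges be zero. The Jacobian of the wedge has the quadratic form
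$$e\mapsto-\phi'\Big[\Big(\sum_ie^i\Big)^2+|e|^2\Big]-\phi''\Big(\sum_ie^i\Big)(q\cdot e).$$
This is non-negative because $|q\cdot e|\le\bar q|e|$, so Assumption 2 holds.

In particular, revenue is concave in own output. A contract is therefore a best response exactly when it is optimal against its own linearized revenue. With initial capitals fixed, our equilibria are the Nash equilibria in long-term contracts. The Jacobian is asymmetric wherever $\phi''\ne0$ and outputs differ, so the wedge is not a gradient. □

**Example 3** (*Anonymous economies with aggregate shocks*)**.** A continuum of agents occupy $N+1$ individual states and choose among finitely many options. Let $x$ record the masses in the first $N$ states. Let $a$ be the distribution over pairs of individual states and options. Then $x$ and $x'$ are linear in $a$. Set $u=0$ and let $-F(s,a)$ list the individual payoffs of the pairs. Definition 1 requires almost every agent to optimize, and Assumption 2 is the Lasry-Lions condition. Agents may be indifferent among options, and no smoothing by taste shocks is needed. □

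**Distortions of arbitrary sign** Suppose that $u+\frac\mu2|a|^2$ is concave and that $F$ is Lipschitz with constant $\mu$. Replacing $(u,F)$ by $(u+\frac\mu2|a|^2,\,F+\mu a)$ only linearizes a smooth concave term at the equilibrium. It leaves equilibria unchanged and gives a monotone wedge. Any distortion that does not exceed the curvature of payoffs is therefore covered.

## 4 Co-states

Attach a co-state $y\in\mathbb R^N$ to the state, and write
$$z=(x,y),\qquad\langle z\rangle=x\cdot y.$$
The current payoff, inclusive of the shadow values of states, is
$$J(s,y,y',f;p)=u(s,p)-f\cdot a+y\cdot x-\delta E_s\,y'\cdot x'.$$
For a triple $(z,a,z')$ with $p=(x,a,x')\in Z(s)$, define the *loss*
$$\ell=\max_{\tilde p\in Z(s)}J(s,y,y',F(s,a);\tilde p)-J(s,y,y',F(s,a);p).$$
A triple with zero loss is a *current equilibrium* at $s$.

**Lemma 1.** *If $(z,a,z')$ has loss $\ell$ at $s$ and $(\tilde z,\tilde a,\tilde z')$ is a current equilibrium at $s$, then*
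$$\langle z-\tilde z\rangle\ \ge\ \delta E_s\langle z'-\tilde z'\rangle+(a-\tilde a)\cdot\big(F(s,a)-F(s,\tilde a)\big)-\ell.\tag{1}$$

*Proof.* At the co-states and wedge of the first triple, $p$ is worse than $\tilde p$ by at most $\ell$. At those of the second, $\tilde p$ is no worse than $p$. Add the two inequalities. The terms in $u$ cancel. □

A plan is *supported* by co-states $\{y_t(s^t)\}$ if together they form a current equilibrium at every history and $\sum_t\delta^tE|y_t|<\infty$. Let $A^*(s)$ be the set of initial pairs $(x_0,y_0)$ of supported plans from $s$. This set will take the place of the value function.

Primal methods use $x$ as the state variable and dual methods use $y$. Both can fail in the same economy.

**Proposition 1.** *There is an economy with $N=1$, satisfying Assumptions 1 and 2 and Assumption 3 below, that has a unique equilibrium with the following property. Its actions are not a function of $(s_t,x_t)$, and they are not a function of $(s_t,y_t)$ for any supporting co-states.*

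*Proof.* See Appendix A. □

## 5 Recursive Formulation

**Definition 2.** For a family $A=\{A(s)\}$ of subsets of $\mathbb R^N\times\mathbb R^N$, the *time iteration operator* is
$$\mathbf T(A)(s)=\big\{z:\ (z,a,z')\text{ is a current equilibrium at }s\text{ for some }a\text{ and some }z'(s')\in A(s')\big\}.$$

Splitting and concatenating supported plans shows that $A^*=\mathbf T(A^*)$. To turn this into an equation for functions, we need coordinates.

A set $A\subset\mathbb R^N\times\mathbb R^N$ is *monotone* if $\langle z-\tilde z\rangle\ge0$ for all $z,\tilde z\in A$. It is *maximal monotone* if, in addition, no larger set is monotone.

**Minty's theorem** (Minty, 1962)**.** *A monotone set $A$ is maximal if and only if $(x,y)\mapsto x+y$ maps it onto $\mathbb R^N$. In that case $A$ is closed, and for each $\lambda>0$ the map $(x,y)\mapsto x+\lambda y$ is a bijection from $A$ to $\mathbb R^N$ with a Lipschitz inverse.*

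**State Spaces** A family of maximal monotone sets is thus described by one function $\chi_A:\mathcal S\times\mathbb R^N\to\mathbb R^N$, through
$$A(s)=\big\{\big(\chi_A(s,m),\,m-\chi_A(s,m)\big):m\in\mathbb R^N\big\}.$$
Both components are 1-Lipschitz in $m$.

Two identities are used repeatedly. If $z$ and $\tilde z$ have the same sum $m$, then
$$-\langle z-\tilde z\rangle=|x-\tilde x|^2.\tag{2}$$
If $\bar z=\sum_j\lambda_jz_j$ is a convex combination, then for every $\tilde z$,
$$\sum_j\lambda_j\langle z_j-\tilde z\rangle=\langle\bar z-\tilde z\rangle+\sum_j\lambda_j\langle z_j-\bar z\rangle.\tag{3}$$

## 6 Contraction

By (1), one application of $\mathbf T$ shrinks violations of monotonicity by the factor $\delta$. This is not enough, because co-states are unbounded. Two sets that disagree about the feasible states violate monotonicity by an infinite amount. The next assumption supplies a weight that controls the co-states. Let
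$$\sigma(s,y,y')=\max_{(x,a,x')\in Z(s)}\{y\cdot x-\delta E_s\,y'\cdot x'\}.$$

**Assumption 3** (Bounds)**.** *There are $r>0$ and continuous functions $h(s,\cdot)$, positively homogeneous of degree one, such that for all $s,y,y'$,*
$$\sigma(s,y,y')+\delta E_s\,h(s',y'(s'))\ \ge\ h(s,y)+r|y|.$$

The infimum of the left side over $y'$ is the dual Bellman operator of MPS for the constraints $Z$, applied to $h$. The assumption therefore corresponds to their Assumption 3(iii). It involves neither $u$ nor $F$.

A Slater condition suffices. Suppose there are non-empty compact convex sets $\underline X(s)$ such that every $x$ within distance $r$ of $\underline X(s)$ is part of a current choice with all $x'(s')\in\underline X(s')$. Then $h(s,y)=\max_{x\in\underline X(s)}y\cdot x$ satisfies Assumption 3.

Assumptions 1–3 are maintained from here on, except in Proposition 4. Fix the following constants.

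- $R$ bounds $|x|$ and $|x'(s')|$ on every $Z(s)$, and satisfies $|h(s,y)|+r|y|\le R|y|$.
- $K_0$ bounds the oscillation of $\tilde p\mapsto u(s,\tilde p)-F(s,a)\cdot\tilde a$ over $Z(s)$, for every $s$ and every action $a$ occurring in $Z(s)$.
- $\rho$ is any number in $(\delta,1)$ with $\rho\ge1-r/(2R)$.
- $K=(K_0+r)/(\rho-\delta)$ and $\Lambda=\max\{K,2R\}$.

Define the weight
$$\omega(s,z)=K+x\cdot y-h(s,y).$$
It satisfies $\omega(s,z)\le\Lambda(1+|y|)$ whenever $|x|\le R$.

**Lemma 2.** *Every current equilibrium at $s$ satisfies*
$$\delta E_s\,\omega(s',z')\le\omega(s,z)-r(1+|y|)\qquad\text{and}\qquad\delta E_s\,\omega(s',z')\le\rho\,\omega(s,z).\tag{4}$$

*Proof.* See Appendix B. □

Let $\mathscr G$ consist of the families $A$ of maximal monotone sets such that
$$|x|\le R\quad\text{and}\quad\omega(s,z)\ge r(1+|y|)\qquad\text{for all }s\text{ and }z\in A(s).$$
One member is obtained by letting $\chi_A(s,\cdot)$ be the projection onto the ball of radius $R$, since then $x\cdot y=R|y|$. On $\mathscr G$ define $d\ge0$ by
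$$d(A,B)^2=\sup_{s,\ z\in A(s),\ \tilde z\in B(s)}\ \frac{-\langle z-\tilde z\rangle}{1+\max\{|y|,|\tilde y|\}}.$$
The supremum lies in $[0,4R]$. By (2),
$$|\chi_A(s,m)-\chi_B(s,m)|^2\le d(A,B)^2\,(1+R+|m|).\tag{5}$$

**Lemma 3.** *The function $d$ is a metric on $\mathscr G$, and $\mathscr G$ is complete in it.*

*Proof.* See Appendix B. □

**Proposition 2.** *$\mathbf T$ maps $\mathscr G$ into $\mathscr G$.*

*Proof.* See Appendix B. □

**Theorem 1.** *Under Assumptions 1–3, for all $A,B\in\mathscr G$ and $n\ge0$,*
$$d(\mathbf T^nA,\mathbf T^nB)\le\sqrt{2\Lambda/r}\ \rho^{n/2}\,d(A,B).$$
*In a complete metric equivalent to $d$, the operator $\mathbf T$ is a contraction with modulus $\sqrt\rho$. Its unique fixed point in $\mathscr G$ is $A^*$.*

*Proof.* Define $\kappa(A,B)$ like $d(A,B)$, but with denominator $\omega(s,z)+\omega(s,\tilde z)$. The bounds on $\omega$ give
$$d/\sqrt{2\Lambda}\le\kappa\le d/\sqrt r.\tag{6}$$
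Take $z\in\mathbf T(A)(s)$ and $\tilde z\in\mathbf T(B)(s)$, with continuations $z'$ in $A$ and $\tilde z'$ in $B$. By (1), Assumption 2 and (4),
$$-\langle z-\tilde z\rangle\le\kappa(A,B)^2\,\delta E_s\big[\omega(s',z')+\omega(s',\tilde z')\big]\le\rho\,\kappa(A,B)^2\big[\omega(s,z)+\omega(s,\tilde z)\big].$$
Hence $\kappa(\mathbf TA,\mathbf TB)\le\sqrt\rho\,\kappa(A,B)$, and the first claim follows from (6).

Let $\hat d(A,B)$ be the infimum of $\sum_i\kappa(A_i,A_{i+1})$ over finite chains in $\mathscr G$ from $A$ to $B$. Since $d$ obeys the triangle inequality, $\hat d$ also satisfies the bounds in (6). It is therefore a complete metric. As $\mathbf T$ maps chains to chains, it contracts $\hat d$ by $\sqrt\rho$. So it has a unique fixed point $\bar A\in\mathscr G$.

Any $z_0\in\bar A(s_0)$ can be continued forever by current equilibria whose pairs stay in $\bar A$. Along every such continuation, (4) gives
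$$r\,\delta^tE|y_t|\le\delta^tE\,\omega(s_t,z_t)\le\rho^t\omega(s_0,z_0).\tag{7}$$
The plan is thus supported, and $\bar A\subset A^*$. For any two supported plans from the same shock, iterating (1) gives
$$\langle z_0-\tilde z_0\rangle\ge-2R\,\delta^tE\big(|y_t|+|\tilde y_t|\big)\longrightarrow0.$$
Each $A^*(s)$ is therefore monotone. Maximality of $\bar A(s)$ yields $\bar A=A^*$. □

Write $\chi^*=\chi_{A^*}$. By (5), the iterates converge to $\chi^*$ geometrically, uniformly on bounded sets. The modulus is determined by $\delta$ and the constraints. Payoffs and wedges affect only the constant in front.

**Example 2** (*Oligopoly with default and capital accumulation*)**.** Let $v^\circ=\bar v/2$. Choose $k^\circ\in(0,\bar k)$ with $\theta k^\circ<\bar\iota$ and $\max_sw(s)k^\circ<v^\circ$. From any nearby state, a firm can move to $(k^\circ,v^\circ)$ by setting $q=0$, $c=\bar c$ and $\iota=k^\circ-(1-\theta)k$. Assumption 3 holds with $\underline X(s)$ a single point, for any number of firms. □

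**Example 3** (*Anonymous economies with aggregate shocks*)**.** Suppose all individual transition probabilities are positive. Then every $x'(s')$ lies in a fixed compact convex subset of the interior of the simplex. That subset serves as $\underline X(s)$. □

## 7 Relating Recursive and Sequential Equilibria

### 7.1 Policies

Let $z^*(s,m)=(\chi^*(s,m),\,m-\chi^*(s,m))$. The policy correspondence is
$$\Phi(s,m)=\big\{(a,m'):\ \big(z^*(s,m),\,a,\,\{z^*(s',m'(s'))\}_{s'}\big)\text{ is a current equilibrium at }s\big\}.$$
It is non-empty at every $(s,m)\in\mathcal S\times\mathbb R^N$, because $A^*=\mathbf T(A^*)$. A plan is *generated from $m_0$* if there is a process $\{m_t\}$ starting at $m_0$ such that, at every history,
$$x_t=\chi^*(s_t,m_t)\qquad\text{and}\qquad(a_t,m_{t+1}(s^t,\cdot))\in\Phi(s_t,m_t).$$
Below, $\operatorname{ri}$ denotes relative interior.

**Theorem 2.** *Let Assumptions 1–3 hold.*

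*(i) A plan is supported if and only if it is generated from some $m_0$.*

*(ii) Suppose $\operatorname{ri}X_0\cap\operatorname{ri}X(s_0)\neq\emptyset$. Then an equilibrium exists. A plan is an equilibrium if and only if it is generated from an $m_0$ for which $(x_0,y_0)=z^*(s_0,m_0)$ satisfies*
$$x_0\in\operatorname*{argmin}_{x\in X_0}\ y_0\cdot x.\tag{8}$$

*(iii) For each $s$, $\operatorname{ri}X(s)\subset\chi^*(s,\mathbb R^N)\subset X(s)$.*

*Proof.* See Appendix C. □

In the usual case, (8) says that the backward-looking states take their given values and the co-states on the forward-looking ones start at zero. Any single-valued selection from $\Phi$ then defines a time-invariant recursive equilibrium on $\mathcal S\times\mathbb R^N$. Ties may be broken arbitrarily, and there is no transversality condition to verify. By (iii), the endogenous state space is recovered as the closure of the range of $\chi^*$.

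### 7.2 Known State Spaces

When $X$ is known, as in Example 3, the weight can be dispensed with.

**Proposition 3.** *Let $\chi_A(s,\cdot)$ be the projection onto $X(s)$. Then $A\in\mathscr G$ and, for all $s$, $m$ and $n$,*
$$|\chi_{\mathbf T^nA}(s,m)-\chi^*(s,m)|^2\le\frac{K_0\,\delta^n}{1-\delta}.$$
*For every $\delta$ there is an economy and an $m$ at which the left side equals $\delta^n$ for all $n$.*

*Proof.* See Appendix C. □

### 7.3 The Role of Monotonicity

Assumption 2 is the weakest condition on a continuous wedge under which $m$ determines the state for every technology.

**Proposition 4.** *Let $F$ be continuous but not monotone on a convex set of actions. There is an economy with wedge $F$, one shock and $N=1$, satisfying Assumptions 1 and 3, in which two supported plans have the same $x_0+y_0$ and different $x_0$.*

*Proof.* See Appendix C. □

### 7.4 Ex Post Check

In general economies, small errors in the equilibrium conditions do not imply that an exact equilibrium is nearby (Kubler and Schmedders, 2005). For smooth, strongly concave optimization they do (Santos, 2000). Here the following bound holds, and it involves no constants.

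**Proposition 5.** *Take any plan from $s_0$ and any co-states with $\sum_t\delta^tE|y_t|<\infty$. Let $\ell_t$ be the associated losses. Then*
$$|x_0-\chi^*(s_0,x_0+y_0)|^2\le E\sum_{t=0}^\infty\delta^t\ell_t.$$

*Proof.* Take a supported plan that starts at $z^*(s_0,x_0+y_0)$ and iterate (1) along the two plans. The terminal term vanishes by summability. Apply (2). □

Each $\ell_t$ is found by solving a static concave program. The expectation is along the candidate's own paths, so it can be estimated by simulation.

## 8 Numerical Implementation

Choose a mesh $\eta>0$, a radius $M>R$ and a tolerance $\bar\ell\ge0$. Let $P_M$ be the projection onto the ball $\{|m|\le M\}$. The *nodes* are the vertices of those cubes of the lattice $\eta\mathbb Z^N$ that meet this ball. A function on the nodes is extended to the ball by multilinear interpolation.

At the nodes, let $\chi_0(s,\cdot)$ be the projection onto the ball of radius $R$. Given $\chi_n$, do the following for each shock $s$ and node $m$. Find $(x,a,x')\in Z(s)$ and points $m'(s')$ with $|m'(s')|\le M$ such that, for the co-states
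$$y=m-x,\qquad y'(s')=m'(s')-\chi_n(s',m'(s')),$$
the loss is at most $\bar\ell$ and
$$m'(s')=P_M\big(x'(s')+y'(s')\big).\tag{9}$$
Set $\chi_{n+1}(s,m)=x$.

Inside the ball, (9) says that $x'(s')=\chi_n(s',m'(s'))$. The scheme is thus ordinary time iteration in the variable $m$. Interpolation need not preserve monotonicity, and nothing is done to restore it.

Let $\underline Q$ be the smallest positive transition probability, and let $g=\rho/(\delta\underline Q)>1$.

**Theorem 3.** *Under Assumptions 1–3, every step has a solution, even for $\bar\ell=0$. Fix $s$ and $|m|\le M$, and set $W=\Lambda(1+R+|m|)/r$. Suppose $M\ge R+g^kW$ for some integer $k\ge0$. Then, whichever solutions are chosen, for all $n$,*
$$|\chi_n(s,m)-\chi^*(s,m)|^2\le\frac{N\eta^2/16+\bar\ell}{1-\delta}+2RW\Big(\rho^n+\frac{\rho^{k+1}}{1-\rho}\Big).$$

*Proof.* See Appendix D. □

The reason for this stability is the inequality $\langle z\rangle\le|x+y|^2/4$. By (3), averaging pairs whose *sums* are close can violate monotonicity only to second order in the mesh, however irregular the economy is.

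For a fixed economy, accuracy $\varepsilon$ on a bounded set is obtained with $O(\log(1/\varepsilon))$ iterations, a mesh proportional to $\varepsilon$, a tolerance proportional to $\varepsilon^2$ and a radius polynomial in $1/\varepsilon$. The order in $\eta$ cannot be improved, since $\chi^*$ may have kinks. Santos and Vigo-Aguiar (1998) obtain the same order for the policies of smooth, strongly concave optimization problems with interior solutions. As with any grid method, the number of nodes is exponential in $N$. The theorem does not bound the cost of solving the system at a node.

## 9 Conclusion

The bound that makes the dual Bellman operator contractive is a property of constraints, and it remains useful when there is no objective. In convex economies with monotone interactions, it makes time iteration a contraction. The appropriate state variable is the sum of the primal and dual states. It has a known domain, generates all equilibria from relatively interior initial conditions, and can be discretized with explicit error bounds. Interactions that enter constraints, and games without commitment, are not covered by these arguments.

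# Appendix

## A Proofs for Section 4

*Proof of Proposition 1.* The shocks are $0,+,-,2,3$. Shock $0$ is followed by $+$ or $-$ with equal probability. Both are followed by $2$, which is followed by the absorbing shock $3$. Let $s_0=0$ and $X_0=\{0\}$.

States lie in $[-1,1]$ and actions in $\mathbb R^2$. The remaining data are as follows, with $u$ and $F$ zero unless specified.

- At $0$: $a=0$ and $x'=0$.
- At $\pm$: $a=0$ and $u=\pm\delta x'/2$.
- At $2$: $a=(x,x')$ and $F(a)=(a^2,-a^1)$, where superscripts denote coordinates.
- At $3$: $a=(x,0)$ and $x'=0$.

The wedge is skew-symmetric, hence monotone. Assumption 3 holds with $\underline X(s)=\{0\}$ and $r=1$.

On the branch $\pm$, a plan is an equilibrium exactly when $(x_2,x_3)$ maximizes
$$(\tilde x_2,\tilde x_3)\mapsto(\pm\tfrac12-x_3)\,\tilde x_2+x_2\,\tilde x_3$$
over $[-1,1]^2$. If $x_2>0$, then $x_3=1$ and so $x_2=-1$, a contradiction. The case $x_2<0$ is symmetric. Hence $x_2=0$, which requires $x_3=\pm\frac12$. This is an equilibrium, and it is the only one.

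At date 2 the branches have the same shock and state but different actions. At date 3 they again have the same shock and different actions. There $x_3$ is an interior maximizer of $y_3x$, so $y_3=0$ on both branches. □

## B Proofs for Section 6

*Proof of Lemma 2.* Compare the current equilibrium choice with a choice attaining $\sigma(s,y,y')$. The definition of $K_0$ and Assumption 3 give
$$y\cdot x-\delta E_s\,y'\cdot x'\ge\sigma(s,y,y')-K_0\ge h(s,y)+r|y|-\delta E_s\,h(s',y')-K_0.$$
Write $\psi=\omega(s,z)-K$ and $\psi'=\omega(s',z')-K$. Then $\delta E_s\psi'\le\psi-r|y|+K_0$.

The first inequality in (4) follows because $(1-\delta)K\ge K_0+r$. For the second, note that $(1-\rho)\psi\le(1-\rho)2R|y|\le r|y|$. Hence $\delta E_s\psi'\le\rho\psi+K_0$. Add $\delta K$ and use $K_0+\delta K\le\rho K$. □

*Proof of Lemma 3.* Symmetry is clear, and $d(A,A)=0$ by monotonicity. By (5), $d(A,B)=0$ implies $A=B$.

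*Step 1.* We claim that for any maximal monotone set $B$, any pair $\bar z=(\bar x,\bar y)$ and any $\tau>0$, there is $z_B\in B$ with
$$\langle z_B-\bar z\rangle\le-\tau|y_B-\bar y|.\tag{10}$$
For $\lambda>0$, Minty's theorem gives $z_\lambda\in B$ with $x_\lambda-\bar x=-\lambda(y_\lambda-\bar y)$. Then $\langle z_\lambda-\bar z\rangle=-|x_\lambda-\bar x|\,|y_\lambda-\bar y|$. If $|x_\lambda-\bar x|\ge\tau$ for some $\lambda$, the claim holds. Otherwise $x_\lambda$ is bounded and $y_\lambda\to\bar y$ as $\lambda\to\infty$. A limit point lies in $B$ and makes both sides of (10) zero.

*Step 2: triangle inequality.* Take $d_1>d(A,B)$ and $d_2>d(B,C)$. Fix $s$, $z_A\in A(s)$ and $z_C\in C(s)$. Set
$$\alpha=\frac{d_2}{d_1+d_2},\qquad\beta=\frac{d_1}{d_1+d_2},\qquad\bar z=\alpha z_A+\beta z_C,\qquad\tau=\alpha d_1^2+\beta d_2^2=d_1d_2.$$
Choose $z_B\in B(s)$ satisfying (10), and let $Y=\max\{|y_A|,|y_C|\}$. Since $|\bar y|\le Y$, each of $|y_A|$, $|y_B|$ and $|y_C|$ is at most $Y+|y_B-\bar y|$.

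For two points, the last term in (3) equals $\alpha\beta\langle z_A-z_C\rangle$. Therefore
$$\begin{aligned}-\alpha\beta\langle z_A-z_C\rangle&=-\alpha\langle z_A-z_B\rangle-\beta\langle z_C-z_B\rangle+\langle\bar z-z_B\rangle\\&\le\tau\big(1+Y+|y_B-\bar y|\big)-\tau|y_B-\bar y|=\tau(1+Y).\end{aligned}$$
As $\tau/(\alpha\beta)=(d_1+d_2)^2$, we obtain $d(A,C)\le d_1+d_2$. Let $d_1$ and $d_2$ decrease to their bounds.

*Step 3: completeness.* Let $\{A_n\}$ be Cauchy. By (5), the functions $\chi_{A_n}$ converge pointwise to some $\chi$. Put
$$A(s)=\{(\chi(s,m),m-\chi(s,m)):m\in\mathbb R^N\}.$$
Monotonicity and the inequalities defining $\mathscr G$ pass to the limit, and Minty's theorem gives maximality. So $A\in\mathscr G$. Each point of $A(s)$ is a limit of points of $A_j(s)$. Hence $d(A_n,A)\le\liminf_jd(A_n,A_j)$, which tends to zero with $n$. □

*Proof of Proposition 2.* Let $A\in\mathscr G$. By (1) and Assumption 2, $\mathbf T(A)(s)$ is monotone. Its points satisfy $|x|\le R$. They satisfy $\omega(s,z)\ge r(1+|y|)$ by the first inequality in (4). By Minty's theorem, it remains to find, for each $m$, a point of $\mathbf T(A)(s)$ with $x+y=m$.

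Fix $\lambda>0$. For $\xi\in\mathbb R^N$, let $y_\lambda(s',\xi)$ be the unique $y$ with $(\xi-\lambda y,y)\in A(s')$. It is continuous in $\xi$. To each $p=(x,a,x')\in Z(s)$ assign the set of maximizers over $Z(s)$ of
$$J\big(s,\,m-x,\,y',\,F(s,a);\,\cdot\,\big),\qquad\text{where }y'(s')=y_\lambda(s',x'(s')).$$
This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point. We thus have a current equilibrium with $z=(x,m-x)$ and $(x'-\lambda y',y')\in A(s')$ at each successor.

At each successor,
$$\omega\big(s',(x',y')\big)=\omega\big(s',(x'-\lambda y',y')\big)+\lambda|y'|^2\ge r|y'|.$$
By (4), $\delta rE_s|y'|\le\omega(s,z)\le\Lambda(1+R+|m|)$. The co-states $y'(s')$ are therefore bounded uniformly in $\lambda$.

Let $\lambda\to0$ along a sequence on which $p$ and $y'$ converge. The limit is a current equilibrium with $x+y=m$. Its continuation pairs lie in the closed sets $A(s')$. □

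## C Proofs for Section 7

By Theorem 1 there are plans from every shock. They form a convex set that is compact in the product topology, and $U$ is jointly continuous in that topology. In particular, each $X(s)$ is non-empty, compact and convex. Let $h_X(s,y)=\max_{x\in X(s)}y\cdot x$.

**Lemma 4.** *(i) If $\pi$ is supported by $\{y_t\}$ and $\tilde\pi$ is any plan from the same shock, then*
$$U(\tilde\pi;\pi)-U(\pi;\pi)\le y_0\cdot(x_0-\tilde x_0).$$

*(ii) For all $s$ and $y$, $h_X(s,y)\ge h(s,y)+r|y|$.*

*Proof.* (i) At each history, the current payoff of $\tilde\pi$ exceeds that of $\pi$ by at most
$$y_t\cdot(x_t-\tilde x_t)-\delta E_{s_t}\,y_{t+1}\cdot(x_{t+1}-\tilde x_{t+1}).$$
The expected discounted sum telescopes, and the terminal term vanishes by summability.

(ii) For $t>0$, let $\xi_t=\chi^*(s,ty)\in X(s)$. Since $A^*\in\mathscr G$,
$$K+\xi_t\cdot(ty-\xi_t)-h(s,ty-\xi_t)\ge r|ty-\xi_t|.$$
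Divide by $t$, use $\xi_t\cdot y\le h_X(s,y)$, and let $t\to\infty$. □

We use two facts from Rockafellar (1970, Theorems 11.3 and 23.8).

- *Separation.* Two non-empty convex sets in a Euclidean space with disjoint relative interiors are weakly separated by a non-zero linear functional.
- *Sum rule.* Let $G_1$ and $G_2$ be proper concave functions whose domains have intersecting relative interiors. If $p$ maximizes $G_1+G_2$, there is a linear functional $L$ such that $p$ maximizes both $G_1-L$ and $G_2+L$.

*Proof of Theorem 2.* (i) A generated plan has co-states $y_t=m_t-x_t$. These are summable by (7), so the plan is supported. Conversely, every continuation of a supported plan is supported. Hence $z_t\in A^*(s_t)$ at every history, and the plan is generated by $m_t=x_t+y_t$.

(ii) *Existence.* The plans from $s_0$ with $x_0\in X_0$ form a non-empty compact convex subset of a countable product of lines. The correspondence $\pi\mapsto\operatorname{argmax}U(\cdot\,;\pi)$ has non-empty convex values and a closed graph. The Kakutani-Fan-Glicksberg theorem gives a fixed point.

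*Sufficiency.* A generated plan that satisfies (8) is an equilibrium by Lemma 4(i).

*Necessity.* Let $\pi$ be an equilibrium, and hold its wedges $f_t=F(s_t,a_t)$ fixed. For $x\in X(s_t)$, let $V(s^t,x)$ be the maximal continuation payoff from history $s^t$ and state $x$ at these wedges. Set $V=-\infty$ elsewhere. Then $V(s^t,\cdot)$ is concave, and its oscillation on $X(s_t)$ is at most $K_0/(1-\delta)$. Every history has positive probability, so the continuation of $\pi$ attains $V(s^t,x_t)$.

Say that $y_t$ *prices* $x_t$ if $x_t$ maximizes $V(s^t,x)+y_t\cdot x$. The state $x_0$ maximizes $V(s_0,\cdot)$ on $X_0$. By the hypothesis on relative interiors and the sum rule, some $y_0$ prices $x_0$ and satisfies (8).

Suppose that $y_t$ prices $x_t$. Then $p_t$ maximizes $G_1+G_2$, where
$$G_1(p)=u(s_t,p)-f_t\cdot a+y_t\cdot x\ \text{ on }Z(s_t),\qquad G_2(p)=\delta E_{s_t}V\big((s^t,s'),x'(s')\big),$$
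and $G_1=-\infty$ off $Z(s_t)$.

The relative interiors of the two domains meet. If they did not, a non-zero functional would separate the domains. The domain of $G_2$ does not restrict $(x,a)$, so this functional has the form $\delta E_{s_t}y'\cdot x'$ with $y'\ne0$. After a choice of sign, separation reads
$$\sigma(s_t,0,y')+\delta E_{s_t}h_X(s',y')\le0.$$
By Lemma 4(ii) and Assumption 3 at $y=0$, the left side is at least $\delta rE_{s_t}|y'|>0$. This is a contradiction.

The sum rule therefore gives a functional $L$. Since $G_2+L$ has a maximum, $L$ involves only $x'$. Write it as $\delta E_{s_t}y_{t+1}\cdot x'$. That $p_t$ maximizes $G_1-L$ means that $(z_t,a_t,z_{t+1})$ is a current equilibrium. That it maximizes $G_2+L$ means that each $y_{t+1}(s^t,s')$ prices $x_{t+1}(s^t,s')$. By induction, we obtain co-states at all histories.

It remains to check summability. Pricing implies
$$x_t\cdot y_t\ge h_X(s_t,y_t)-\frac{K_0}{1-\delta}\ge h(s_t,y_t)-K.$$
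So $\omega(s_t,z_t)\ge0$ at every history. Summing the first inequality in (4) gives $r\sum_t\delta^tE|y_t|\le\omega(s_0,z_0)$. Thus $\pi$ is supported. As in (i), it is generated from $m_0=x_0+y_0$.

(iii) The second inclusion follows from the definition of $A^*$. For the first, apply (ii) with $X_0=\{x\}$ for $x\in\operatorname{ri}X(s)$. □

*Proof of Proposition 3.* The set $A(s)$ consists of the pairs in which $x$ maximizes $y\cdot x$ on $X(s)$. It is maximal monotone, and $A\in\mathscr G$ by Lemma 4(ii) and $K\ge r$.

Take $z\in A(s)$ and $\tilde z\in A^*(s)$. Then $(x-\tilde x)\cdot y\ge0$. By Lemma 4(i), $(\tilde x-x)\cdot\tilde y\ge-K_0/(1-\delta)$. Hence $-\langle z-\tilde z\rangle\le K_0/(1-\delta)$. By (1) and $A^*=\mathbf T(A^*)$, each application of $\mathbf T$ multiplies this bound by $\delta$. The estimate follows from (2).

For the last claim, take one shock, no action, $Z=[-1,1]^2$ and
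$$u(x,x')=-|x'-x/\sqrt\delta|-x+\delta x'.$$
Assumption 3 holds with $\underline X=\{0\}$. Let $m=1$. Telescoping as in Lemma 4(i) shows that $\chi_{\mathbf T^nA}(1)$ is the initial state of a maximizer over $[-1,1]^{n+1}$ of
$$\sum_{t<n}\delta^tu(x_t,x_{t+1})-\tfrac12(x_0-1)^2=-\sum_{t<n}\delta^t|e_t|+\delta^nx_n-\tfrac12x_0^2-\tfrac12,$$
where $e_t=x_{t+1}-x_t/\sqrt\delta$. Now
$$\delta^nx_n=\delta^{n/2}x_0+\sum_{t<n}\delta^{(n+t+1)/2}e_t.$$
So the objective is at most $\delta^{n/2}x_0-\frac12x_0^2-\frac12$. This bound is uniquely maximized at $x_0=\delta^{n/2}$, and its maximum is attained by $x_t=\delta^{(n-t)/2}$. Thus $\chi_{\mathbf T^nA}(1)=\delta^{n/2}$. Letting $n\to\infty$ gives $\chi^*(1)=0$. □

*Proof of Proposition 4.* Choose actions $a_\pm=\bar a\pm e$ at which monotonicity fails. With $f_\pm=e\cdot F(a_\pm)$, this means $f_+<f_-$. Put $c=(f_++f_-)/2$ and $\varepsilon=\sqrt{(f_--f_+)/2}$. Let
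$$Z=\{(\varepsilon\xi,\ \bar a+\xi e,\ 0):|\xi|\le1\},\qquad u=c\,\xi.$$
Assumption 3 holds with $h=0$ and $r=\varepsilon$.

At the wedge $F(a)$, the function $J$ is affine in $\xi$ with slope $c-e\cdot F(a)+\varepsilon y$. The slope is zero at $(a,y)=(a_+,-\varepsilon)$ and at $(a_-,\varepsilon)$. So $(\varepsilon,-\varepsilon)$ and $(-\varepsilon,\varepsilon)$ each begin a current equilibrium. Continue both with $x_t=0$, $a_t=\bar a$ and the constant co-state $(e\cdot F(\bar a)-c)/\varepsilon$. Both plans are supported and have $x_0+y_0=0$. □

## D Proofs for Section 8

*Proof of Theorem 3.* *Solvability.* Given $p\in Z(s)$ and $m'$ with all $|m'(s')|\le M$, form $y$ and $y'$ as in the algorithm. Map $(p,m')$ to the product of $\operatorname{argmax}_{Z(s)}J(s,y,y',F(s,a);\cdot)$ and the point given by the right side of (9). Since $\chi_n$ is continuous, Kakutani's theorem applies. A fixed point solves the step with zero loss.

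All values of $\chi_n$ have norm at most $R$. Write $z_n(s,m)=(\chi_n(s,m),m-\chi_n(s,m))$. For $\tilde z\in A^*(s)$, define
$$\epsilon_n(s,\tilde z)=\sup_{|m|\le M}-\langle z_n(s,m)-\tilde z\rangle,$$
and let $\epsilon^\circ_n(s,\tilde z)$ be the corresponding maximum over the nodes.

*Step 1: interpolation.* Let $\lambda_j$ be the multilinear weights of $m$ on the vertices $m_j$ of its cube. They reproduce $m$, so $z_n(s,m)=\sum_j\lambda_jz_n(s,m_j)$. Under these weights each coordinate has variance at most $\eta^2/4$. Using (3) and $\langle z\rangle\le|x+y|^2/4$, we get
$$\epsilon_n(s,\tilde z)\le\epsilon^\circ_n(s,\tilde z)+\frac{N\eta^2}{16}.\tag{11}$$

*Step 2: initial guess.* At a node, $z_0(s,m)=(x,y)$ satisfies $(x-\tilde x)\cdot y\ge0$, because $x$ is the projection of $m$ onto a ball containing $\tilde x$. Hence
$$\epsilon_0^\circ(s,\tilde z)\le2R|\tilde y|.\tag{12}$$

*Step 3: truncation.* Consider a solution of the step at a node, and fix a successor $s'$. Put
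$$\nu=x'-\chi_n(s',m')=x'+y'-m'.$$
Then $z'=z_n(s',m')+(\nu,0)$ and $|\nu|\le2R$. By (9), either $\nu=0$, or $|m'|=M$ and $\nu$ is a positive multiple of $m'$. In both cases $\nu\cdot y'\ge|\nu|(M-R)$. For any $\tilde z'\in A^*(s')$, it follows that
$$-\langle z'-\tilde z'\rangle=-\langle z_n(s',m')-\tilde z'\rangle-\nu\cdot(y'-\tilde y')\le\epsilon_n(s',\tilde z')+2R\,\big(|\tilde y'|-M+R\big)_+.$$

*Step 4: one iteration.* Let $(\tilde z,\tilde a,\tilde z')$ be a current equilibrium at $s$ with all its pairs in $A^*$. By (1), Assumption 2 and Step 3,
$$\epsilon^\circ_{n+1}(s,\tilde z)\le\bar\ell+\delta E_s\Big[\epsilon_n(s',\tilde z')+2R\,\big(|\tilde y'|-M+R\big)_+\Big].\tag{13}$$

*Step 5: summation.* Take a supported plan that starts at $\tilde z_0=z^*(s,m)$. Iterate (11) and (13) along it, and finish with (12). By (2),
$$|\chi_n(s,m)-\chi^*(s,m)|^2\le\frac{N\eta^2/16+\bar\ell}{1-\delta}+2R\,\delta^nE|\tilde y_n|+2R\sum_{t=1}^n\delta^tE\big(|\tilde y_t|-M+R\big)_+.$$
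Since $\omega(s,\tilde z_0)\le rW$, inequality (7) gives $\delta^tE|\tilde y_t|\le\rho^tW$.

The weight $\omega$ is non-negative on $A^*$. By (4), it therefore grows by at most the factor $g$ per period along every history. Thus $|\tilde y_t|\le g^tW\le M-R$ for $t\le k$, and these terms of the last sum vanish. The remaining terms add up to at most $W\rho^{k+1}/(1-\rho)$. This gives the stated bound. □
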